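# Tangent Estimation at All Sample Points from the Fewest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal M$ be a smooth compact $m$-dimensional manifold in $\mathbb R^d$, sampled by a Poisson process. We study estimators of the tangent space at a sample point that read only its $n$ nearest neighbors. Let $\varepsilon$ be the radius of this neighborhood divided by the local feature size. Cheng and Chiu obtained an angular error of $O(\varepsilon^2)$ at one sample point with probability $1-O(n^{-1/3})$, and left open whether this error can be guaranteed at all sample points. For every $m\ge2$ and $k\ge1$, we determine exactly how many neighbors are needed for an error of $O(\varepsilon^k)$ at all sample points, with probability tending to one as the sampling density grows. The answer is
$$\binom{m+k+1}{m}+m-1 .$$
This many suffice for an algorithm that is not told $m$ and spends $O(dn)$ time per point. With one neighbor fewer, no estimator has this guarantee. The main tool is a tail bound with the optimal exponent for the smallest singular value of a nearly square multivariate Vandermonde matrix with random nodes.

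## 1 Introduction

Algorithms that reconstruct a manifold from point samples often begin by approximating the tangent spaces. The usual method is to fit a flat or a polynomial to the nearest neighbors of each sample point. Fitting a flat gives an angular error that is linear in the neighborhood radius [11]. Cheng and Chiu [7] made the error quadratic, and polynomials of higher degree give higher orders [1, 6].

A reconstruction needs good estimates at *all* sample points. This is a much stronger demand than a good estimate at a typical point. A dense random sample has many neighborhoods, and in some of them the points lie almost on an algebraic hypersurface, which makes the fit unstable. The standard remedy is to let the number of neighbors grow logarithmically with the sample size [1].

We show that a constant number of neighbors suffices on a smooth manifold, and we find the smallest such constant for every order of accuracy. On a surface, for example, quadratic accuracy needs 5 neighbors at one point and 11 neighbors at all points.

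### 1.1 Notation

The manifold $\mathcal M\subset\mathbb R^d$ is smooth and compact, has no boundary, and has dimension $m<d$. The sample is a Poisson process whose intensity is $\lambda\ge 2$ times the volume measure of $\mathcal M$.

For a sample point $p$, let $\mathcal T$ be the tangent space at $p$, and let $\varrho$ be the local feature size, that is, the distance from $p$ to the medial axis. Let $R=\varrho\varepsilon$ be the distance from $p$ to its $(n+1)$-th nearest neighbor. These quantities vary with $p$. By compactness, $R=\Theta(\varepsilon)$. In a statement about a single sample point, we fix $p\in\mathcal M$, add it to the sample, and condition on $\varepsilon$. The *angular error* of an $m$-dimensional subspace is its largest principal angle with $\mathcal T$.

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball of $\mathbb R^m$. Let $\mathcal P_K$ be the space of real polynomials of degree at most $K$ on $\mathbb R^m$, with norm $\|q\|=\max_B|q|$. Let $\mathcal P_K^0$ be the subspace of those that vanish at the origin. Its dimension is
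$$n_K=\binom{m+K}{m}-1 .$$

Logarithms are to base 2. Hidden constants may depend on $m$, on the order $k$, and on $\mathcal M$ through its volume, the range of its local feature size, and the bounds in Section 2.1. They do not depend on $d$, $p$ or $\lambda$. They depend on $n$ only where $n$ is said to be fixed. Running times count operations on real numbers, with the neighbors given.

### 1.2 Main results and comparison with previous work

**Theorem 1.1** *Let $k\ge1$. There are constants $C$ and $\kappa$ such that the algorithm of Section 2.2, run with degree $k$ in* (i) *and degree $k+1$ in* (ii) *and* (iii), *has the following guarantees. In each case, success includes finding $m$ and finishing in $O(dn)$ time per point.*

(i) *Let $k\ge2$ and $n\ge n_k$, and let $\delta\in(0,1)$ be a constant. If $\varepsilon$ is sufficiently small, the angular error is $O(\varepsilon^k)$ with probability at least $1-\delta^n$.*

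(ii) *Let $n=n_{k+1}-1+r$ with $r\ge1$, and let $\beta=\min\{r,\ m+\frac{r-m}{k+1}\}$. If $\varepsilon$ is sufficiently small, the angular error is $O(\varepsilon^k)$ with probability at least $1-(C\varepsilon)^\beta\log^\kappa(1/\varepsilon)$.*

(iii) *For fixed $n$ as in* (ii), *the expected number of sample points at which the error bound in* (ii) *fails is $O(\lambda^{1-\beta/m}\log^\kappa\lambda)$. In particular, with*
$$n^*=\binom{m+k+1}{m}+m-1$$
*neighbors, the angular error is $O(\varepsilon^k)$ at all sample points simultaneously with probability $1-O(\lambda^{-1/(m(k+1))}\log^\kappa\lambda)$.*

Call an estimator *$n$-local* if its output at $p$ is a measurable function of $p$, the $n$ nearest neighbors of $p$, the parameter $\lambda$, and a random seed independent of the sample. It may know $m$ and the family of manifolds below, and its running time is unrestricted.

**Theorem 1.2** *Let $2\le m<d$ and $k\ge1$. There is a family of smooth compact $m$-dimensional manifolds $\mathcal M_\theta\subset\mathbb R^d$, with $\theta$ ranging over a finite-dimensional ball, that has the following property. Let $n=n_{k+1}-1+r$ with $0\le r\le m$, and take any $n$-local estimator. For almost every $\theta$ and every $C>0$, the number $X$ of sample points of $\mathcal M_\theta$ with angular error greater than $C\varepsilon^k$ satisfies*
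$$\limsup_{\lambda\to\infty}\frac{\mathrm E[X]}{\lambda^{1-r/m}}>0\qquad\text{and}\qquad\limsup_{\lambda\to\infty}\Pr(X\ge1)>0 .$$

The case $r=m$ shows that $n^*$ cannot be lowered. It also covers every smaller $n$, because decreasing $n$ decreases both the input and $\varepsilon$. For $1\le r\le m$, the number of failures in Theorem 1.1(iii) is optimal up to the logarithmic factor. The case $r=0$, applied with $k-1$ in place of $k$, shows that $n_k$ in Theorem 1.1(i) cannot be lowered either.

Cheng and Chiu [7, Theorem 1.1] assume that $m$ is known and that $\binom{m+1}2<n\le\binom{d+1}2$. They prove an error of $O(\varepsilon^2)$ at one point, with failure probability $O(n^{-1/3})$, in time that is $O(d^2n^2)$ in practice. Theorem 1.1 improves the order, the failure probability and the running time. It has no upper limit on $n$, and part (iii) answers the question in their conclusion about all sample points. They also recommend at least $\binom{m+1}2+m=n_2$ neighbors by counting parameters. Our theorems show that this is the exact requirement at one point.

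The closest bound at all sample points is due to Aamari and Levrard [1, Theorem 2]. From $N$ noiseless points on a $C^{k+1}$ manifold, they obtain an error of $O((\log N/N)^{k/m})$, which is minimax optimal up to the logarithm. They solve a nonconvex problem on about $\log N$ neighbors of each point. Theorem 1.1(iii) uses a constant and optimal number of neighbors, and it bounds the error at each point by that point's own radius, which is typically of order $N^{-1/m}$. The price is one more derivative: parts (ii) and (iii) use $k+2$ derivatives, while part (i) uses $k+1$. This costs nothing in the smooth setting of [7], but we do not claim a better minimax rate on $C^{k+1}$ manifolds. Unlike [1, 2], we do not treat noise.

Our algorithm is a version of the jet fitting of Cazals and Pouget [6], who established its order of accuracy on curves and surfaces for nondegenerate configurations. Part (i) is a routine probabilistic form of that result. The new content is the exact count $n^*$ and the optimal exponents.

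Both come from Lemma 4.3, which concerns a Vandermonde matrix with $D$ columns and $D-1+r$ random nodes in $\mathbb R^m$. For $r\le m$, its smallest singular value is below $s$ with probability $O(s^r)$, up to logarithms. This is the exponent known for matrices with independent entries [13], although each of our rows has only $m$ degrees of freedom.

The related results that we know of do not reach this regime. Holzmann and Meister [12] control local polynomial fits of degree $K$ with a constant number of neighbors, but they require more than $2m\binom{m+K}{K-1}D$ of them. Friedland and Yomdin [10] give deterministic bounds when the degree is at least the number of nodes minus one. The Remez inequality [4] alone gives the exponent $r/K$, which would overshoot $n^*$ by $mk$.

## 2 Problem formulation, algorithm and overview

### 2.1 Modeling

Fix a degree $K\ge2$ and move $p$ to the origin. By compactness, there is a constant $R_0\le 1/2$ and a smooth map $f:\{x\in\mathcal T:|x|\le R_0\}\to\mathcal T^\perp$ with the following properties.

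- The graph of $f$ lies in $\mathcal M$ and contains every point of $\mathcal M$ within distance $R_0$ of the origin.
- We have $f(0)=0$, $\mathrm Df(0)=0$ and $\|\mathrm Df\|\le1/4$.
- The derivatives of $f$ up to order $K+1$ are bounded, uniformly in $p$.

Suppose that $R\le R_0$. Write the $n$ nearest neighbors, in random order, as $a_i=x_i+f(x_i)$. Identify $\mathcal T$ isometrically with $\mathbb R^m$, and call $y_i=x_i/R\in B$ the *nodes*.

Given $R$, the points $a_i$ are independent and uniform in the part of $\mathcal M$ within distance $R$ of the origin. The projection of this part onto $\mathcal T$ contains the ball of radius $R/2$, and the volume element of the graph lies between $1$ and $2^m$. Hence, *given $R$, the nodes are independent and have densities bounded by a constant*.

For a tuple $y$ of points in $B$, define
$$\sigma(y)=\min_{q\in\mathcal P_K,\ \|q\|=1}\ \max_i|q(y_i)|,\qquad \sigma_0(y)=\min_{q\in\mathcal P^0_K,\ \|q\|=1}\ \max_i|q(y_i)| .$$
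The *Vandermonde matrix* of $y$ has entries $y_i^\alpha$, where $\alpha$ ranges over the multi-indices of degree at most $K$. It has $D=n_K+1$ columns. For a fixed number $N\ge D$ of points, $\sigma(y)$ is within constant factors of its smallest singular value.

### 2.2 Algorithm and overview

We use Gram–Schmidt orthogonalization with pivoting [5], which we call GREEDY. Given a list of vectors, its $j$-th step picks the one farthest from the span of the earlier picks. Denote this distance by $\rho_j$, so that $\rho_1\ge\rho_2\ge\cdots$. The use of GREEDY to choose interpolation nodes is due to Sommariva and Vianello [14].

JET$(a_1,\dots,a_n;K)$

1. Run GREEDY on $a_1,\dots,a_n$ and set $\rho=\rho_1$. Stop at the first $j\ge1$ with $\rho_{j+1}\le\rho^{7/4}$. Let $H$ be the span of the first $j$ picks.
2. Let $y_i'=\pi_H(a_i)/\rho$, where $\pi_H$ is the orthogonal projection onto $H$. In orthonormal coordinates of $H$, form for each $y_i'$ the vector of its monomials of degrees $1,\dots,K$. Run GREEDY on these vectors to pick a basis. Report failure if they do not span.
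3. Find the polynomial map $\widehat P:H\to H^\perp$ of degree at most $K$ with $\widehat P(0)=0$ and $\widehat P(y_i')=a_i-\pi_H(a_i)$ for every index $i$ picked in step 2.
4. Return an orthonormal basis of the graph of the linear map $\rho^{-1}\mathrm D\widehat P(0)$.

If step 1 stops at $j=m$, the running time is $O(dn)$. The test in step 1 depends on the unit of length, but this affects only how small $\varepsilon$ must be.

Section 3 shows that the angular error is $O(R^K/\sigma_0)$ whenever $\sigma_0\ge R$. With $K=k+1$, a sample point can therefore fail only if $\sigma_0<R$. There are about $R^{-m}$ sample points, so we need a tail bound for $\sigma_0$ with an exponent greater than $m$.

Section 4 proves this bound. If $D-1+r$ nodes are nearly zeros of a polynomial $q$, the rows of the Vandermonde matrix satisfy $r$ approximate linear relations. Differentiating a relation restricts the directions in which the nodes can move. The restriction is weak when $\nabla q$ is small at the nodes involved. In that case, however, the derivatives of $q$ nearly vanish there too, and they supply further restrictions that make up for the loss.

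Section 5 combines these results. Section 6 constructs pairs of manifolds that share a point and its neighbors but have different tangent spaces at that point.

## 3 Reduction to a singular value problem

We first record a standard property of pivoting.

**Lemma 3.1** *Let $j$ be a constant and let $v_1,\dots,v_j$ be the first $j$ picks of GREEDY. Then $|\sum_l t_lv_l|=\Omega(\rho_j|t|)$ for all $t\in\mathbb R^j$.*

*Proof.* Assume that $\rho_j>0$, and let $e_1,\dots,e_j$ be the Gram–Schmidt basis. By the pivoting rule, the matrix $\mathsf U$ with entries $u_{il}=\langle e_i,v_l\rangle/\rho_i$ is upper triangular, has unit diagonal, and has entries in $[-1,1]$. So $\|\mathsf U^{-1}\|=O(1)$. The lemma follows from $|\sum_lt_lv_l|\ge\rho_j|\mathsf Ut|$. □

The next lemma is deterministic. It allows the nodes to be very badly conditioned.

**Lemma 3.2** *If $R$ is sufficiently small and $\sigma_0(y)\ge R$, then step 1 of JET stops at $j=m$, and the angular error is $O(R^K/\sigma_0(y))$.*

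*Proof.* Replacing $R$ by $\rho=\max_i|a_i|\le R$ dilates the nodes. This does not decrease $\sigma_0$, because $\|q(t\,\cdot)\|\ge\|q\|$ for $t\ge1$. So we may assume that $R=\rho$.

Consider step 1. For $j\le m$, some unit vector $v\in\mathcal T$ is orthogonal to the first $j-1$ picks. Then $|\langle v,x_i\rangle|=|\langle v,a_i\rangle|\le\rho_j$ for all $i$. The polynomial $\langle v,\cdot\rangle^2$ shows that $\sigma_0(y)\le(\rho_j/R)^2$, so $\rho_j\ge R^{3/2}$.

On the other hand, the projections of the first $m+1$ picks onto $\mathcal T$ are linearly dependent, and $|f(x_i)|=O(R^2)$. Lemma 3.1 gives $\rho_{m+1}=O(R^2)$. Hence step 1 stops at $j=m$. By Lemma 3.1 again, a unit vector in $H$ is a combination of the picks with coefficients $O(R^{-3/2})$. Thus the angle between $H$ and $\mathcal T$ is $O(R^{1/2})$.

Consider step 2. The angle bound gives
$$y_i'=\pi_H(y_i)+\pi_H(f(x_i))/R=\pi_H(y_i)+O(R^{3/2}).$$
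The singular values of $\pi_H:\mathcal T\to H$ lie in $[3/4,1]$, and polynomials of norm one have bounded gradients on the unit ball. Therefore
$$\sigma_0(y')\ge\Omega(\sigma_0(y))-O(R^{3/2})=\Omega(\sigma_0(y)).$$
Take a unit vector orthogonal to the first $n_K-1$ picks of step 2. It is the coefficient vector of a polynomial whose values at all $y_i'$ are bounded by the distance $\rho_{n_K}$ of this run of GREEDY. So this distance is $\Omega(\sigma_0(y))$. By Lemma 3.1, the linear system in step 3 has an inverse of norm $O(1/\sigma_0(y))$.

Finally, the map $x\mapsto\pi_H(x+f(x))$ is the sum of a linear map with singular values at least $3/4$ and a map with Lipschitz constant at most $1/4$. It is therefore injective, and its inverse is defined on a ball of constant radius, with bounded derivatives up to order $K+1$. So near the origin, $\mathcal M$ is the graph of a map $g$ from $H$ to $H^\perp$ with bounded derivatives up to that order. This graph contains all the $a_i$, and $\mathcal T$ is the graph of $\mathrm Dg(0)$.

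Let $P$ be the Taylor polynomial of degree $K$ of $w\mapsto g(Rw)$ at the origin. Then $\widehat P-P$ vanishes at the origin and has size $O(R^{K+1})$ at the picked nodes. Apply the bound on the inverse to $\langle v,\widehat P-P\rangle$ for every unit vector $v\in H^\perp$. This gives
$$\|R^{-1}\mathrm D\widehat P(0)-\mathrm Dg(0)\|=O(R^K/\sigma_0(y)).$$
The sine of the angle between the graphs of two linear maps is at most the norm of their difference. □

## 4 Smallest singular value of a random Vandermonde matrix

In this section, constants depend only on $m$, $K$ and the constants named in the statements.

### 4.1 Preliminaries

We use three classical facts.

- *Bézout's bound* [3, Section 11.5]. A system of $M$ polynomial equations of degree at most $\Delta$ in $M$ unknowns has at most $\Delta^M$ solutions with nonsingular Jacobian.
- *The area formula* [9, Section 3.2]. For a smooth map $F$ from an open subset of $\mathbb R^M$ to $\mathbb R^M$ and a measurable set $E$ in its domain, $\int_E|\det\mathrm DF|=\int\#(E\cap F^{-1}(z))\,\mathrm dz$.
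- *The Remez inequality of Brudnyi and Ganzburg* [4]. If $q\in\mathcal P_K$ and $\|q\|=1$, then $\operatorname{vol}\{w\in B:|q(w)|\le s\}\le4m\,s^{1/K}\operatorname{vol}(B)$.

The first two let us replace rational inequalities by their linearizations. Combining them to bound volumes is a familiar device in quantitative semialgebraic geometry [17].

**Lemma 4.1** *Let $M$, $L$ and $\Delta$ be constants. Let $F_1,\dots,F_L$ be quotients of polynomials of degree at most $\Delta$ on $\mathbb R^M$, and let $b_1,\dots,b_L>0$. Let $E$ be a measurable set on which no denominator vanishes and $|F_j|\le b_j$ for all $j$. For $y\in E$, define*
$$U(y)=\{\xi\in\mathbb R^M:\ |\mathrm DF_j(y)\,\xi|\le b_j\text{ for all }j\}.$$
*If $\operatorname{vol}(U(y))\le\nu<\infty$ for all $y\in E$, then $\operatorname{vol}(E)=O(\nu)$.*

*Proof.* Scale each $F_j$ so that $b_j=1$. For a set $J$ of $M$ indices, let $F_J=(F_j)_{j\in J}$.

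Fix $y\in E$ and choose $J$ to maximize $|\det\mathrm DF_J(y)|$. The maximum is positive because $U(y)$ has finite volume. By Cramer's rule, every $\mathrm DF_j(y)$ is a combination of the rows of $\mathrm DF_J(y)$ with coefficients in $[-1,1]$. So $U(y)$ contains the preimage of $[-1/M,1/M]^M$ under $\mathrm DF_J(y)$. It follows that $\sum_J|\det\mathrm DF_J|\ge(2/M)^M/\nu$ on $E$.

After clearing denominators, Bézout's bound shows that $F_J$ takes each value at no more than $\Delta^M$ points of $E$ with nonsingular Jacobian. Since $F_J(E)\subseteq[-1,1]^M$, the area formula gives $\int_E|\det\mathrm DF_J|\le(2\Delta)^M$. Summing over $J$ finishes the proof. □

### 4.2 Analysis

The next lemma measures how strongly one linear relation restricts the motion of the nodes. The factor $u^{m-1}$ is the gain from a small gradient. The proof factors a determinant into least norms of monic polynomials, an idea used by Zaharjuta [18].

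**Lemma 4.2** *Let $A$ be a constant, and let $0<s\le u$ with $s$ sufficiently small. Let $y_1,\dots,y_D\in B$, and let $c\in\mathbb R^D$ satisfy $\max_i|c_i|=1$. Suppose that some $q\in\mathcal P_K$ with $\|q\|=1$ satisfies $|q(y_i)|\le s$ and $|c_i|\,|\nabla q(y_i)|\le u$ for all $i$. Then the set of $\xi=(\xi_1,\dots,\xi_D)\in([-1,1]^m)^D$ such that*
$$\Big|\sum_ic_i\nabla g(y_i)\cdot\xi_i\Big|\le A\Big(s\|g\|+\sum_i|c_i\,g(y_i)|\Big)\quad\text{for all }g\in\mathcal P_K\tag{4.1}$$
*has volume $O(s\,u^{m-1})$.*

*Proof.* Let $G:\mathcal P_K\to\mathbb R^{mD}$ be the linear map $g\mapsto(c_i\nabla g(y_i))_i$. Define two Euclidean norms on $\mathcal P_K$ by
$$\|g\|_0^2=s^2\int_Bg^2+\sum_ic_i^2\,g(y_i)^2,\qquad\|g\|_1^2=\|g\|_0^2+|Gg|^2 .$$
Let $G^*$ be the adjoint of $G$ with respect to $\|\cdot\|_0$. Condition (4.1) implies that $\|G^*\xi\|_0=O(1)$. So our set lies in an ellipsoid $\langle(\mathsf I+GG^*)\xi,\xi\rangle=O(1)$, whose volume is $O(\det(\mathsf I+GG^*)^{-1/2})$. Since $\det(\mathsf I+GG^*)=\det(\mathsf I+G^*G)$, it suffices to prove that
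$$\det(\mathsf I+G^*G)^{1/2}=\Omega\big(s^{-1}u^{1-m}\big).\tag{4.2}$$
This determinant is the ratio of the Gram determinants of $\|\cdot\|_1$ and $\|\cdot\|_0$ in any basis of $\mathcal P_K$.

*Choice of basis.* Identify $g\in\mathcal P_K$ with the homogeneous polynomial $\hat g$ of degree $K$ on $\mathbb R^{m+1}$ such that $\hat g(1,y)=g(y)$. The maximum of $|\hat g|$ on the unit sphere is $\Theta(\|g\|)$. Put $\hat y_i=(1,y_i)$, and renumber so that $|c_1|=1$.

Let $e_0$ maximize $|\hat q|$ on the unit sphere, so that $|\hat q(e_0)|=\Omega(1)$. Write $\hat y_1=ae_0+be_m$, where $e_m$ is a unit vector orthogonal to $e_0$ and $b\ge0$. We have $1\le a^2+b^2\le2$ and
$$s\ge|\hat q(\hat y_1)|\ge|a|^K|\hat q(e_0)|-O(b).$$
As $s$ is small, this forces $b=\Omega(1)$. Complete $e_0,e_m$ to an orthonormal basis $e_0,\dots,e_m$, and let $z_0,\dots,z_m$ be the corresponding coordinates.

Order the monomials of degree $K$ lexicographically with $z_0\succ\dots\succ z_m$. For a monomial $\zeta$ and $t\in\{0,1\}$, let $\ell_t(\zeta)$ be the distance in the norm $\|\cdot\|_t$ from $\zeta$ to the span of the smaller monomials. Gram–Schmidt orthogonalization gives
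$$\det(\mathsf I+G^*G)^{1/2}=\prod_\zeta\frac{\ell_1(\zeta)}{\ell_0(\zeta)},\tag{4.3}$$
and every factor is at least 1.

*Differentiation.* By Euler's identity, $|\nabla\hat g(\hat y_l)|=O(|g(y_l)|+|\nabla g(y_l)|)$ for each $l$. The operators $z_i\,\partial/\partial z_j$ are also bounded in the maximum norm on the sphere. Hence
$$\Big\|z_i\frac{\partial\hat g}{\partial z_j}\Big\|_0=O(\|\hat g\|_1)\qquad\text{for all } i,j\in\{0,\dots,m\}.\tag{4.4}$$
Suppose that $\hat g$ is monic with leading monomial $\zeta$, and that $z_j$ divides $\zeta$. Then $z_m\,\partial\hat g/\partial z_j$ has leading monomial $\zeta z_m/z_j$, with a coefficient of at least 1. So (4.4) yields
$$\ell_1(\zeta)=\Omega\big(\ell_0(\zeta z_m/z_j)\big).\tag{4.5}$$

The coefficient of $z_0^K$ in $\hat q$ is $\hat q(e_0)$. Therefore $z_j\,\partial\hat q/\partial z_0$ has leading term $K\hat q(e_0)\,z_jz_0^{K-1}$. By assumption, $\|\hat q\|_0=O(s)$ and $\|\hat q\|_1=O(u)$. Moreover, $z_m^K$ is the smallest monomial. Using (4.4) for the second bound, we obtain
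$$\ell_0(z_0^K)=O(s),\qquad\ell_0(z_jz_0^{K-1})=O(u),\qquad\ell_0(z_m^K)=\|z_m^K\|_0\ge b^K=\Omega(1).\tag{4.6}$$

*Telescoping.* For each $j=0,\dots,m-1$, consider the chain
$$z_jz_0^{K-1},\quad z_jz_0^{K-2}z_m,\quad\dots,\quad z_jz_m^{K-1},\quad z_m^K .$$
Each term arises from the previous one by replacing one variable with $z_m$. By (4.5), the product of $\ell_1/\ell_0$ over all terms but the last is $\Omega\big(\ell_0(z_m^K)/\ell_0(z_jz_0^{K-1})\big)$. By (4.6), this is $\Omega(1/s)$ for $j=0$ and $\Omega(1/u)$ for the other $m-1$ chains. The chains share only their last term, so (4.3) implies (4.2). □

We now prove the central estimate. Differentiating a linear relation among points of a variety goes back to Terracini [15], and differentiation in families is also the method of Ein, Küchle and Lazarsfeld [8]. Here we need a quantitative form of these ideas.

**Lemma 4.3** *There is a constant $\kappa$ such that for $1\le r\le m$, $N=D-1+r$ and $0<s\le1/2$,*
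$$\operatorname{vol}\{y\in B^N:\sigma(y)\le s\}=O(s^r\log^\kappa(1/s)).$$

*Proof.* We may assume that $s$ is sufficiently small. Distinct monomials are linearly independent, so every minor of the Vandermonde matrix is a nonzero polynomial in $y$. We discard the null set on which some minor vanishes.

If $\sigma(y)\le s$, there is a *witness* $q\in\mathcal P_K$ with $\|q\|=1$ and $|q(y_i)|\le s$ for all $i$. Some coefficient $q_\gamma$ of $q$ has absolute value at least $1/D$. It suffices to fix $\gamma$ and bound the volume of the set $E$ of tuples that have such a witness.

*The relations.* Let $\mathsf V$ be the Vandermonde matrix without column $\gamma$, and let $\mathsf V_I$ be its submatrix with rows in $I$. For every set $S$ of $D$ indices, the rows of $\mathsf V_S$ satisfy a linear relation $c^S$ that is unique up to scaling. Its entries $c_i^S$ are proportional to $\pm\det\mathsf V_{S\setminus\{i\}}$. Scale it so that its first entry of largest absolute value is 1. With $\mu^S=\sum_{i\in S}c_i^Sy_i^\gamma$, we have
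$$\sum_{i\in S}c_i^S\,g(y_i)=g_\gamma\,\mu^S\qquad\text{for all }g\in\mathcal P_K.\tag{4.7}$$
Taking $g=q$ shows that $|\mu^S|\le D^2s$ on $E$.

Let $b_i^S$ be the smallest number in $\{s,2s,4s,\dots\}$ that is at least $|c_i^S|$. Then $b_i^S\le s+2|c_i^S|$. Partition $E$ according to all the numbers $b_i^S$ and the positions of the entries that were scaled to 1. There are $O(\log^\kappa(1/s))$ pieces, where $\kappa=D\binom{D-1+m}{D}$. We show that each piece has volume $O(s^r)$.

*Linearization.* On one piece, the $c_i^S$ and $\mu^S$ are rational functions of $y$ of bounded degree, and (4.7) is an identity of rational functions for each fixed $g$. We apply Lemma 4.1 to the coordinates of $y$ with bound 1, the functions $c_i^S$ with bounds $b_i^S$, and the functions $\mu^S$ with bound $D^2s$.

Fix a tuple $y$ in the piece and a witness $q$ for it. We must show that $\operatorname{vol}(U(y))=O(s^r)$. Every $\xi\in U(y)$ lies in $([-1,1]^m)^N$. Differentiating (4.7) in the direction $\xi$ gives, for all $S$ and $g$,
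$$\Big|\sum_{i\in S}c_i^S\,\nabla g(y_i)\cdot\xi_i\Big|\le D^2s|g_\gamma|+\sum_{i\in S}b_i^S|g(y_i)|=O\Big(s\|g\|+\sum_{i\in S}|c_i^Sg(y_i)|\Big).\tag{4.8}$$

*Choice of $r$ relations.* Let $w_i=\max\{s,|\nabla q(y_i)|\}$. Choose a set $I$ of $D-1$ indices that maximizes $|\det\mathsf V_I|/\prod_{i\in I}w_i$. For each of the $r$ indices $a\notin I$, write $c^a=c^{I\cup\{a\}}$ and $u_a=|c_a^a|\,w_a$. By maximality, for every $i\in I$,
$$\frac{|c_i^a|}{|c_a^a|}=\frac{|\det\mathsf V_{(I\cup\{a\})\setminus\{i\}}|}{|\det\mathsf V_I|}\le\frac{w_a}{w_i}.$$
Thus $u_a=\max_i|c_i^a|w_i$, and in particular $s\le u_a=O(1)$. Let $a_0$ minimize $u_a$, and put $u=u_{a_0}$.

Apply Lemma 4.2 to the nodes indexed by $I\cup\{a_0\}$ and the vector $c^{a_0}$. By (4.8), the projection of $U(y)$ onto the coordinates $(\xi_i)_{i\in I\cup\{a_0\}}$ has volume $O(su^{m-1})$.

Fix these coordinates, and let $a$ be one of the other $r-1$ indices. We claim that $\xi_a$ is confined to a subset of $[-1,1]^m$ of volume $O(s/u_a)$. If $w_a=s$, then $u_a=s$ and the claim is trivial. Otherwise, take $S=I\cup\{a\}$ and $g=q$ in (4.8). The right side is $O(s)$, and the coefficient vector of $\xi_a$ has length $u_a$. So $\xi_a$ lies in a slab of width $O(s/u_a)$, which proves the claim.

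By Fubini's theorem and the assumption $r\le m$,
$$\operatorname{vol}(U(y))=O\big(su^{m-1}(s/u)^{r-1}\big)=O(s^ru^{m-r})=O(s^r).\qquad\square$$

It remains to pin one node at the origin and to allow any number of nodes.

**Lemma 4.4** *Let $n=n_K-1+r$ with $r\ge1$, and let $\beta=\min\{r,\ m+(r-m)/K\}$. Let $y_1,\dots,y_n\in B$ be independent, with densities bounded by a constant. There is a constant $C$, independent of $n$, such that*
$$\Pr(\sigma_0(y)\le s)\le(Cs)^\beta\log^\kappa(1/s)\qquad\text{for }0<s\le1/2 .$$

*Proof.* We have $\beta\ge1$ and $\beta\ge r/K\ge n/(Kn_K)$. So any factor $2^{O(n)}$ can be absorbed into $C^\beta$. We may therefore assume that the nodes are uniform in $B$, and also that $s$ is sufficiently small.

Suppose that $r\le m$. The invertible linear map
$$(x,y_1,\dots,y_n)\mapsto\tfrac12(x,\ x+y_1,\dots,\ x+y_n)$$
sends $B^{n+1}$ into itself. If $q\in\mathcal P_K^0$ witnesses $\sigma_0(y)\le s$, then $w\mapsto q(2w-x)$ has norm at least 1, and its absolute value is at most $s$ at all $n+1$ image points. Since $n+1=D-1+r$, the bound follows from Lemma 4.3.

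Suppose that $r>m$. Almost surely, each set $I$ of $n_K-1$ indices determines, up to sign, a polynomial $q_I\in\mathcal P_K^0$ of norm one that vanishes at the nodes in $I$. We claim that if $\sigma_0(y)\le s$, then some $I$ satisfies $|q_I(y_i)|\le C_1s$ for all $i$, where $C_1$ is a constant.

Take a witness $q$ with $|q_\gamma|\ge1/D$. Delete the constant column and column $\gamma$ from the Vandermonde matrix. Let $I$ index a square submatrix of the result whose determinant has the largest absolute value. Let $e$ be the combination of the remaining monomials that agrees with $q$ at the nodes in $I$. By Cramer's rule, $|e(y_i)|\le Ds$ for all $i$. The polynomial $q-e$ vanishes at the nodes in $I$, and it has norm $\Omega(1)$ because it retains the coefficient $q_\gamma$. Normalizing it proves the claim.

For a fixed $I$, let $v$ be the fraction of $B$ on which $|q_I|\le C_1s$. This random variable depends only on the nodes in $I$. By the claim and the Remez inequality,
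$$\Pr(\sigma_0(y)\le s)\le2^n\,\mathrm E[v^r]\le2^n\big(4m(C_1s)^{1/K}\big)^{r-m}\,\mathrm E[v^m].$$
Finally, $\mathrm E[v^m]$ is at most the probability that $n_K-1+m$ uniform nodes have $\sigma_0\le C_1s$. By the first case, this is $O(s^m\log^\kappa(1/s))$. □

## 5 Proof of Theorem 1.1

By Section 2.1, Lemma 4.4 applies to the nodes conditionally on $R$.

Consider (i), where $K=k$. Choose a constant $s\le1/2$ such that $Cs\log^\kappa(1/s)\le\delta^{kn_k}$, with $C$ as in Lemma 4.4. The exponent in that lemma is at least $\max\{1,n/(kn_k)\}$, so $\Pr(\sigma_0\le s)\le\delta^n$. If $\sigma_0>s$ and $R\le s$ is sufficiently small, Lemma 3.2 gives an angular error of $O(R^k/s)=O(\varepsilon^k)$.

Consider (ii), where $K=k+1$. If $\sigma_0\ge R$, Lemma 3.2 gives an angular error of $O(R^{k+1}/R)=O(\varepsilon^k)$. By Lemma 4.4, the opposite event has probability at most $(CR)^\beta\log^\kappa(1/R)$. As $R=\Theta(\varepsilon)$, this is the stated bound after adjusting $C$.

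Consider (iii). Let $R_1\le R_0$ be a constant such that the argument for (ii) applies when $R\le R_1$. A Poisson variable $Y$ satisfies $\Pr(Y\le n)\le2^n\mathrm E[2^{-Y}]=2^ne^{-\mathrm E[Y]/2}$. Hence
$$\Pr(R>t)\le2^ne^{-\Omega(\lambda t^m)}\qquad\text{for }t\le R_1 .$$
So for fixed $n$, each moment of $Z=\lambda^{1/m}\min\{R,R_1\}$ is bounded uniformly in $p$ and $\lambda$. When $R\le R_1$, we have
$$R^\beta\log^\kappa(1/R)\le\lambda^{-\beta/m}Z^\beta(\log\lambda+|\log Z|)^\kappa=O\big(\lambda^{-\beta/m}(1+Z^{\beta+1})\log^\kappa\lambda\big).$$
Taking expectations and adding $\Pr(R>R_1)$, we find that the unconditional probability of failure at $p$ is $O(\lambda^{-\beta/m}\log^\kappa\lambda)$.

By the Mecke formula for Poisson processes, the expected number of failing sample points is $\lambda$ times the integral of this probability over $p\in\mathcal M$. It is therefore $O(\lambda^{1-\beta/m}\log^\kappa\lambda)$. For $n=n^*$, we have $r=m+1$ and $\beta=m+1/(k+1)$. Markov's inequality gives the last assertion.

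In all three parts, success comes from Lemma 3.2. So step 1 stops at $j=m$, and the running time is $O(dn)$. □

## 6 Proof of Theorem 1.2

Let $K=k+1$ and $n=n_K-1+r$, where $0\le r\le m$ and $m\ge2$. We first find many configurations on which a small polynomial vanishes exactly while having a comparatively large gradient at the center.

**Lemma 6.1** *Let $t,\eta>0$ be constants. For every sufficiently small $h>0$, there is a Borel set $E\subseteq B^n$ of volume $\Omega(h^r)$ with the following property. For all $y\in E$ and $x\in B$, some $v\in\mathcal P_{K+1}$ satisfies*
$$\|v\|\le\eta,\qquad v(x)=v(x+hy_1)=\dots=v(x+hy_n)=0,\qquad|\nabla v(x)|\ge th^k .$$

*Proof.* Let $\delta=\eta/(5\cdot2^{K+1})$ and $q_*(w)=2t\,w_m-\delta w_1^K$. Let $\Gamma$ be the zero set of $q_*$ in the interior of $B$. Division by $q_*$ in the variable $w_m$ shows that the polynomials vanishing on $\Gamma$ are exactly the multiples of $q_*$.

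Hence the evaluations at points of $\Gamma$ span a space of dimension $n_K-1$ on $\mathcal P_K^0$, and a space of dimension $n_{K+1}-m-1$ on $\mathcal P_{K+1}^0$. The latter number is at least $n$, because
$$n_{K+1}-n_K=\binom{m+K}{K+1}\ge\binom{m+2}3\ge2m .$$
So we can choose $y_1^*,\dots,y_n^*\in\Gamma$ whose evaluations are independent on $\mathcal P_{K+1}^0$, with the first $n_K-1$ already independent on $\mathcal P_K^0$. For all $y$ in a fixed neighborhood of $y^*$, two statements then hold.

(a) Any values of size at most $\tau$ at $y_1,\dots,y_n$ are interpolated by a polynomial in $\mathcal P_{K+1}^0$ of norm $O(\tau)$.

(b) There is a unique $q\in\mathcal P_K^0$ that vanishes at $y_1,\dots,y_{n_K-1}$ and has $\partial_mq(0)=2t$. It depends continuously on these points, and it equals $q_*$ at $y^*$.

Around each of the last $r$ points $y_i^*$, fix a small axis-parallel box such that $q_*$ is negative on its bottom face and positive on its top face in the direction $w_m$. Restrict the first $n_K-1$ nodes to fixed neighborhoods so small that $q$ has the same signs on these faces, $\|q\|=O(1)$, and the part of $q$ of degree $K$ has norm at most $2\delta$.

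Let $E$ consist of the tuples so restricted whose last $r$ nodes lie in their boxes and satisfy $|q(y_i)|\le\gamma h$. Here $\gamma>0$ is a small constant. Every segment crossing a box in the direction $w_m$ contains a zero of $q$, and hence an interval of length $\Omega(\gamma h)$ on which $|q|\le\gamma h$. So $\operatorname{vol}(E)=\Omega(h^r)$.

Let $y\in E$. By (a), if $\gamma$ is small enough, some $e\in\mathcal P_{K+1}^0$ agrees with $q$ at all nodes and has homogeneous parts of norm at most $\delta h$. Let $g=q-e$, with homogeneous parts $g_1,\dots,g_{K+1}$, and define
$$v(w)=h^Kg\Big(\frac{w-x}h\Big)=\sum_{j=1}^{K+1}h^{K-j}g_j(w-x).$$
This polynomial has the required zeros, and $|\nabla v(x)|\ge h^{K-1}(2t-\delta h)\ge th^k$. Bounding separately the terms with $j<K$, $j=K$ and $j=K+1$ gives
$$\|v\|\le2^{K+1}(O(h)+3\delta+\delta)\le\eta .\qquad\square$$

The rest of the proof is Le Cam's two-point argument [16, Chapter 2], applied in many disjoint cells and averaged over the parameter.

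*The family.* Take a smooth compact hypersurface in $\mathbb R^m\times\mathbb R\subseteq\mathbb R^d$ that meets the cylinder $3B\times[-1,1]$ exactly in the disk $3B\times\{0\}$. Let $\chi$ be a smooth function that equals 1 on $B$ and vanishes outside $2B$. For $\theta\in\mathcal P_{K+1}$, obtain $\mathcal M_\theta$ by replacing the disk with the graph of $\chi\theta$. We let $\theta$ range over a ball about zero so small that $|\chi\theta|\le1/2$ everywhere and $|\nabla\theta|\le1$ on $B$. The sample points on the graph over $B$ project to a Poisson process with intensity between $\lambda$ and $\sqrt2\lambda$.

For each $\theta$, the local feature size of $\mathcal M_\theta$ is bounded below. So it suffices to treat the threshold $CR^k$ in place of $C\varepsilon^k$, for each integer $C\ge1$. Fix $C$, and redefine $X$ accordingly.

Suppose that one of the two conclusions fails on a set of positive measure. Then there is a measurable set $A$ of parameters, with $\operatorname{vol}(A)>0$, on which
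$$\psi_\lambda(\theta)=\min\big\{\Pr(X\ge1),\ \lambda^{r/m-1}\mathrm E[X]\big\}$$
tends to zero along the integers $\lambda$. Translation is continuous in $L^1$, so there is an $\eta>0$ such that
$$\operatorname{vol}(A\cap(A-v))\ge\operatorname{vol}(A)/2\qquad\text{whenever }\|v\|\le\eta.\tag{6.1}$$
Let $h=\lambda^{-1/m}$, and apply Lemma 6.1 with this $\eta$ and $t=5^{k+1}C$. From now on, constants may depend on $A$ and $C$. We also fix the random seed for the moment.

*Indistinguishable pairs.* Let $x\in\frac12B$ and $y\in E$. Call $(x,y)$ *bad for $\theta$* if the estimator errs by more than $C(5h)^k$ when it is given the point of the graph of $\theta$ above $x$, with the points above $x+hy_1,\dots,x+hy_n$ as neighbors.

Fix $(x,y)$, take $v$ from Lemma 6.1, and let $\theta\in A\cap(A-v)$. The estimator receives the same input for $\theta$ and $\theta+v$. Both gradients at $x$ have length at most 1, so the two tangent spaces make an angle of at least $|\nabla v(x)|/2>2C(5h)^k$. Hence $(x,y)$ is bad for at least one of the two parameters. By (6.1),
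$$\operatorname{vol}\{\theta\in A:(x,y)\text{ is bad for }\theta\}\ge\operatorname{vol}(A)/4.\tag{6.2}$$

*Independent cells.* Place $J=\Theta(\lambda)$ disjoint balls of radius $4h$ in $\frac12B$, and call them cells. Let $B_j$ be the ball of radius $h$ concentric with the $j$-th cell. Let $\varphi_j(\theta)$ be the fraction of $B_j\times E$ that is bad for $\theta$, and let $\varphi(\theta)\in[0,1]$ be the average of the $\varphi_j(\theta)$. By (6.2) and Fubini's theorem,
$$\int_A\varphi\ge\operatorname{vol}(A)/4 .$$

Let $G_j$ be the event that the $j$-th cell contains exactly $n+2$ projected sample points, which can be listed as $x,\ x+hy_1,\dots,x+hy_n,\ x'$ so that $(x,y)\in B_j\times E$ is bad for $\theta$ and $2h<|x'-x|<3h$.

On this event, the points above the $x+hy_i$ are within distance $\sqrt2h$ of the point above $x$, and all other sample points are farther than $2h$ from it. So they are its $n$ nearest neighbors. The point above $x'$ ensures that $R\le5h$. Thus the point above $x$ is counted in $X$.

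The admissible lists form a set of volume $\Omega(\varphi_j(\theta)\,h^{m(n+2)}\operatorname{vol}(E))$. The intensity is at least $h^{-m}$, and its integral over a cell is $O(1)$. Therefore $\Pr(G_j)=\Omega(h^r\varphi_j(\theta))$, and
$$\mathrm E[X]\ge\sum_j\Pr(G_j)=\Omega\big(\lambda^{1-r/m}\varphi(\theta)\big).$$
The events $G_j$ are independent and $r\le m$, so also
$$\Pr(X\ge1)\ge1-\exp\Big(-\sum_j\Pr(G_j)\Big)=\Omega(\varphi(\theta)).$$

Both lower bounds are linear in $\varphi$, with constants independent of the seed and of $\theta$. Averaging over the seed and integrating over $A$ gives $\int_A\psi_\lambda=\Omega(1)$. But $0\le\psi_\lambda\le1$ and $\psi_\lambda\to0$ on $A$, which contradicts the bounded convergence theorem. □

## 7 Conclusion

On a smooth manifold of dimension $m\ge2$, an angular error of order $k\ge2$ at one sample point, with any prescribed confidence, requires exactly $\binom{m+k}m-1$ neighbors. The same order at all sample points, with probability tending to one, requires exactly $\binom{m+k+1}m+m-1$. The uniform guarantee thus costs the neighbors for one more degree of the fit, and $m$ further ones.

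Some questions remain. We do not know whether the logarithmic factor in Lemma 4.3 can be removed for $m\ge2$. This bears on the case of $n^*-1$ neighbors, where the failure probability does not tend to zero but might become small as the constant in the error bound grows. We do not claim that the exponent $\beta$ is optimal for $r>m$. Finally, our results are asymptotic and assume exact sample points, and we have not tested the algorithm numerically.
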